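# The price of centering for differentially private classification beyond linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Suresh and Menon showed that privately centering the data makes the error of a private linear classifier scale with the diameter of the data instead of its radius. Their theorem needs about $\sqrt d/\varepsilon$ samples in dimension $d$, and they asked whether it extends beyond linear models. We determine how far this sample requirement can be lowered when the centered inputs pass through a fixed feature map before a linear layer. For bounded polynomial maps of degree $k$ and constant accuracy, the worst-case requirement is
$$d^{\frac12-\frac1{2k}}/\varepsilon,$$
up to factors depending on $k$ and powers of $\log(1/\delta)$. For Lipschitz maps it is $\sqrt d/\varepsilon$. Thus the dimension can be removed for linear models, while quadratic models already need $d^{1/4}/\varepsilon$ samples. The lower bounds hold for data that is separable with constant margin after centering, and against $(\varepsilon,\delta)$-private algorithms that may output any classifier.

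## 1 Introduction

A common training pipeline subtracts the mean from the inputs, applies a fixed feature extractor, and fits a linear layer. Under differential privacy (DP), the last step is possible with a number of samples independent of the dimension (Jain & Thakurta, 2014; Arora et al., 2022). The first step looks more expensive, because privately estimating a mean in $\mathbb R^d$ takes about $\sqrt d/\varepsilon$ samples (Bun et al., 2014).

Sun et al. (2024) showed that centering matters even when the feature extractor is the identity. Private gradient descent can fail on data far from the origin, and subtracting a private mean repairs it. Their guarantee inherits the $\sqrt d/\varepsilon$ requirement of mean estimation, and they leave nonlinear models open.

A classifier, however, need not reveal an accurate mean. It only has to predict as well as a model that knows the mean. This leads to our question:

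> *How many samples does a private algorithm need to compete with a model trained on exactly centered data?*

The answer depends on the degree of the feature map.

1. We construct feature maps of every degree $k\ge2$ for which centering is hard (Section 4). The quadratic one gives a convex, translation-invariant model for which one public unlabeled example lowers the sample size from $d^{1/4}/\varepsilon$ to a dimension-free quantity.
2. We give an algorithm for every degree-$k$ map that needs only about $d^{1/2-1/(2k)}/\varepsilon$ samples. At that sample size its estimates of the mean are off by about $d^{1/(2k)}$ times the diameter (Section 5).
3. Our main result is a matching lower bound for every $k$. For Lipschitz maps we show that the full $\sqrt d/\varepsilon$ is necessary (Section 6).

Section 2 defines the problem, and Section 3 reviews earlier work and states the theorems. Proofs omitted from the main text are in the appendices.

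## 2 Preliminaries

**Classification.** A dataset $D$ consists of $n$ records $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$. Its inputs have mean $\mu_D$ and Euclidean diameter $\operatorname{diam}(D)$. Fix a convex, non-increasing, $G$-Lipschitz loss $\phi:\mathbb R\to\mathbb R_+$. For a predictor $f:\mathbb R^d\to\mathbb R$, let
$$L(f,D)=\frac1n\sum_i\phi(y_if(x_i)),\qquad \operatorname{err}(f,D)=\frac1n\#\{i:y_if(x_i)\le0\}.$$

**Feature maps.** A feature map is a public function $\Phi:\mathbb R^d\to\mathbb R^{d'}$ with $\|\Phi(z)\|\le1$ whenever $\|z\|\le1$. It has *degree $k$* if its coordinates are polynomials of degree at most $k$. It is *Lipschitz* if it is 1-Lipschitz. For $\operatorname{diam}(D)\le1$, the benchmark is
$$L_B^*(D)=\min_{\|w\|\le B}L\big(x\mapsto w\cdot\Phi(x-\mu_D),\,D\big).$$
The *optimality gap* of an algorithm $\mathcal A$ is $\mathbb E\,L(\mathcal A(D),D)-L_B^*(D)$. Linear classification with a bias is the case $\Phi(z)=(z,1)/\sqrt2$. We say that $D$ has *centered margin* $\gamma$ if some unit vector $w$ satisfies $y_i\,w\cdot\Phi(x_i-\mu_D)\ge\gamma$ for all $i$.

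**Differential privacy.** An algorithm is $(\varepsilon,\delta)$-DP if
$$\Pr(\mathcal A(D)\in E)\le e^\varepsilon\Pr(\mathcal A(D')\in E)+\delta$$
for all events $E$ and all $D,D'$ that differ by replacing one record. Privacy is required on all datasets, whatever their diameter. The output $o$ may describe any predictor $f_o$, provided $f_o(x)$ is jointly measurable.

**Notations.** We assume $\varepsilon\le1$ and $\delta\le1/2$, and write
$$N=n\varepsilon,\qquad \ell=\log(2/\delta).$$
The letter $g$, with any decoration, denotes an independent standard Gaussian vector. $\operatorname{Clip}$ is the projection onto the unit ball. The notation $O_k$ hides factors that depend only on $k$.

## 3 Related work and our contribution

**Learning with a public center.** If the center is public, then so is the map from inputs to features, and the following bound applies.

**Lemma 1** (Jain & Thakurta, 2014; Arora et al., 2022). *For feature vectors of norm at most 1, some $(\varepsilon,\delta)$-DP algorithm has expected empirical loss within $O(GB\ell^{1/4}/\sqrt N)$ of the best linear predictor of norm at most $B$.*

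Indeed, the $\lambda$-regularized minimizer has sensitivity $2G/(\lambda n)$. Gaussian output perturbation then gives excess loss $O(\lambda B^2+G^2\sqrt\ell/(\lambda N))$, and one optimizes $\lambda$.

**Learning with a private center.** For linear models, Sun et al. (2024, Theorem 1) obtain a gap whose leading term is proportional to $\operatorname{diam}(D)$. They require $n\gtrsim\sqrt{d\log(1/\delta)\log R}\,\log(d)/\varepsilon$, where $R$ bounds the norm of the inputs. Hu et al. (2024) bound the privacy loss of weights trained after non-private preprocessing. In our problem the released predictor must also carry out the preprocessing on raw inputs.

Our first theorem lowers the exponent $1/2$ for every polynomial map and needs no bound on $R$.

**Theorem 1.** *For every $k\ge1$ and every degree-$k$ feature map, there is an $(\varepsilon,\delta)$-DP algorithm whose optimality gap on every dataset of diameter at most 1 is*
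$$O_k\!\left(GB\left(\frac{\ell^k}{N}+\frac{\ell^{k/2}\,d^{(k-1)/2}}{N^k}\right)^{1/3}\right).$$

The main theorem shows that the resulting exponent cannot be improved.

**Theorem 2.** *For every $k\ge2$ there is $\gamma_k>0$ with the following property. For every $\eta\in(0,1)$ there are $c,C>0$, depending only on $k$ and $\eta$, such that whenever*
$$C\le N\le c\,d^{\frac12-\frac1{2k}}\qquad\text{and}\qquad\delta\le c\,n^{-k/(k-1)},$$
*some degree-$k$ feature map satisfies the following. For every $(\varepsilon,\delta)$-DP algorithm $\mathcal A$, there is a dataset $D$ with diameter at most 1, centered margin $\gamma_k$ and $\max_i\|x_i\|\le CN^{1/(k-1)}$, on which*
$$\mathbb E\operatorname{err}(\mathcal A(D),D)\ge\frac{e^{-\varepsilon}}2-\eta .$$

For the hinge loss with $B=1/\gamma_k$, this dataset has $L_B^*(D)=0$. Taking $\eta=1/100$ gives an optimality gap of at least $1/6$. The condition on $\delta$ holds for every $k$ when $\delta\le c/n^2$.

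Without a bound on the degree, estimating the mean first, as Sun et al. do, is optimal.

**Theorem 3.** *(i) For every Lipschitz feature map, if $N$ exceeds a large constant times $\ell$, some $(\varepsilon,\delta)$-DP algorithm has optimality gap $O(GB(\ell^{1/4}/\sqrt N+\sqrt{d\ell}/N))$ on datasets of diameter at most 1.*

*(ii) For $C\le N\le c\sqrt d$ and $\delta\le c/n$, the conclusion of Theorem 2 holds for a scalar Lipschitz feature map, with centered margin $1/24$ and $\max_i\|x_i\|\le C$. Here $c$ and $C$ depend only on $\eta$.*

| Feature map | Worst-case sample size at constant accuracy, up to powers of $\ell$ |
|---|---|
| linear | $1/\varepsilon$ |
| quadratic | $d^{1/4}/\varepsilon$ |
| degree $k$ | $d^{1/2-1/(2k)}/\varepsilon$ |
| Lipschitz | $d^{1/2}/\varepsilon$ |

**Earlier lower bounds.** We know of no earlier dimension-dependent lower bound for this problem. Bounds for private mean estimation (Bun et al., 2014; Gaucher et al., 2026; Feldman et al., 2026) do not apply, since Theorem 1 succeeds where mean estimation is impossible. Ganesh et al. (2023) show that public data can be necessary for specially designed losses when the algorithm must output a parameter vector. Lower bounds against arbitrary private classifiers were recently proved for partial classes built from random graphs (arXiv:2612.36889). Those classes do not involve centering.

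The closest idea comes from communication complexity. In Boolean hidden matching and hypermatching, a bit is hidden in $k$-wise correlations, and recovering it takes about $d^{1-1/k}$ bits of one-way communication (Gavinsky et al., 2007; Verbin & Yu, 2011). We borrow this way of hiding the label, and our threshold is the square root of theirs. Their arguments use a short message and a matching unknown to the sender. Here the feature map is public and the output has unlimited length, so we need a different proof. Its main new step is the contraction inequality in Lemma 9.

## 4 A counter-example for dimension-free centering

Split the first $km$ coordinates of $\mathbb R^d$ into $k$ blocks of size $m$, and set the other coordinates to zero. The feature map multiplies one matrix per block.

**Lemma 2** (Appendix A). *There is an absolute constant $\beta>0$ such that, for all large $m$, there are matrices $O_1,\dots,O_m\in\mathbb R^{m\times m}$ with the following properties. Writing $O(z)=\sum_az_aO_a$:*

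*(a) $\|O(z)\|_{\rm op}\le\|z\|$ for all $z\in\mathbb R^m$;*

*(b) $\|\sum_aO_aQO_a^\top\|_F\le\sqrt m\,(\|Q\|_F+|\operatorname{tr}Q|)$ for all $Q\in\mathbb R^{m\times m}$;*

*(c) $\|\frac1m\sum_aO_a^\top O_a-\beta^2I\|_{\rm op}\le1/\sqrt m$.*

Define
$$\Phi(u_1,\dots,u_k)=O(u_1)^\top\cdots O(u_{k-1})^\top u_k. \tag{1}$$
By (a), this is a degree-$k$ feature map, and it is $k$-Lipschitz on the unit ball.

**The distribution.** Draw a shift $\theta\sim\mathcal N(0,\tau^2I_{km})$ and a vector $\omega\sim\mathcal N(0,I_m)$. Both are shared by all records. Each record is then generated independently as follows.

1. Set $h_0=(\omega+g)/\sqrt2$.
2. For $j=1,\dots,k-1$:
   - Let $\bar h_{j-1}=r_jh_{j-1}/\|h_{j-1}\|$, with a fresh length $r_j\sim\chi_m$.
   - Draw $z_j$ uniformly from the sphere of radius $\sqrt m$. With $A=A(z_j):=O(z_j)/(2\sqrt m)$, set $h_j'=A\bar h_{j-1}+(I-AA^\top)^{1/2}g_j'$.
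   - Set $h_j=(h_j'+g_j'')/\sqrt2$.
3. Draw a uniform label $y$ and output $(x,y)$, where
$$\zeta=(z_1+g_1,\ \dots,\ z_{k-1}+g_{k-1},\ y\,h_{k-1}+g_k),\qquad x=\frac{\theta+\zeta}{4\sqrt{km}}.$$

Every hidden state $h_j$ is marginally standard Gaussian. An observer who knows $\theta$ and $\omega$ can follow the chain and read off the label.

**Lemma 3** (Appendix A). *Let $u=\zeta/(4\sqrt{km})$ and $w=\omega/\|\omega\|$. There is $\gamma_k>0$ such that, with probability $1-O_k(1/m)$, we have $\|u\|\le1/2$ and $y\,w\cdot\Phi(u)\ge2\gamma_k$.*

Section 6 shows that a private observer loses a factor of about $N/\sqrt m$ at each step of the chain.

**The quadratic case.** For $k=2$, consider the model
$$x\mapsto w\cdot\Phi(x)+v\cdot x+b.$$
It is linear in $(w,v,b)$, so training it is a convex problem. It is also closed under translations. For any $x_0$, bilinearity and (a) give
$$w\cdot\Phi(x-\mu_D)=w\cdot\Phi(x-x_0)+v\cdot(x-x_0)+b,$$
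with $\|v\|\le\|w\|\,\|x_0-\mu_D\|$ and $|b|\le\|w\|\,\|x_0-\mu_D\|^2$.

With $x_0=0$, Lemma 1 gives the dimension-free gap $O(GBR^4\ell^{1/4}/\sqrt N)$ on data of radius $R\ge1$. If instead one input $x_0$ of the dataset is public, apply Lemma 1 to the features $(\Phi(u),u,1)/\sqrt3$ with $u=\operatorname{Clip}(x-x_0)$. This gives gap $O(GB\ell^{1/4}/\sqrt N)$ on all data of diameter at most 1. By Theorem 2, replacing the radius by the diameter without that public input takes $\Omega(d^{1/4}/\varepsilon)$ samples.

## 5 An algorithm that centers with inaccurate means

The algorithm gives each factor of the polynomial its own noisy copy of the mean, so that the noise creates no bias. The largest error term is the one in which every factor contributes noise. That term does not depend on the input, and one private scalar removes it.

Replacing $\phi(t)$ by $\phi(Bt)/(GB)$, we may assume $G=B=1$. Let
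$$\alpha=\left(\frac{\ell^k}N+\frac{\ell^{k/2}d^{(k-1)/2}}{N^k}\right)^{1/3}.$$
The zero predictor has gap at most 1, so we may also assume that $\alpha$ is below a small constant. In particular, $N$ is at least a large multiple of $\ell$.

Write $\Phi(z)=\sum_{t=0}^kT_t(z,\dots,z)$, with $T_t$ symmetric and $t$-linear. Interpolation along lines through the origin bounds each homogeneous part by $O_k(1)$ on the unit ball. Polarization then shows that each $T_t$ has norm $O_k(1)$. Put
$$\Psi(u_1,\dots,u_k)=\sum_{t=0}^kT_t(u_1,\dots,u_t).$$
Let $\phi_\alpha(t)$ be the average of $\phi$ over $[t-\alpha,t+\alpha]$. It is convex, 1-Lipschitz and within $\alpha/2$ of $\phi$, and its derivative is $(1/\alpha)$-Lipschitz.

**Algorithm 1.** The constants $C_1\ll C_2$ depend only on $k$.

1. **Concentration test.** Let $a_i=\big(\frac4n\#\{j:\|x_i-x_j\|\le1\}-3\big)_+$ and $W=\sum_ia_i$. Return the zero predictor if $W=0$ or $W+\operatorname{Lap}(20/\varepsilon)<3n/4$.
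2. **Training with the exact center.** Compute $\mu=\sum_ia_ix_i/W$ and
$$w=\arg\min_{\|v\|\le1}\ \frac1n\sum_ia_i\,\phi_\alpha\big(y_i\,v\cdot\Phi(x_i-\mu)\big)+\frac\alpha2\|v\|^2 .$$
3. **Independent noisy centers.** With $\sigma=C_1\sqrt\ell/N$, release $\hat w=w+\sigma\alpha^{-2}g_0$ and $\hat\mu_j=\mu-\sigma g_j$ for $j=1,\dots,k$. Define $F(x)=\hat w\cdot\Psi(x-\hat\mu_1,\dots,x-\hat\mu_k)$.
4. **Bias correction.** Release $\hat b=\hat w\cdot\Phi(0)-F(\mu)+\operatorname{Lap}(C_2\ell^{k/2}/N)$. Return $F+\hat b$.

**Concentration test and training.** The weights $a_i$ are a soft version of the FriendlyCore filter (Tsfadia et al., 2022). They make the sensitivity independent of the location of the data. As in Hu et al. (2024), smoothness of the loss limits the effect of moving the center.

**Lemma 4** (Appendix B). *For neighboring datasets, $|W-W'|\le5$. If also $W,W'\ge n/2$, then $\|\mu-\mu'\|\le24/n$ and $\|w-w'\|=O_k(1/(\alpha^2n))$.*

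**Noisy centers and bias correction.** One estimate controls both the prediction error and the sensitivity of the bias.

**Lemma 5** (Appendix B). *For fixed $\|z\|\le1$, the quantity*
$$Y(z)=F(\mu+z)-F(\mu)-w\cdot(\Phi(z)-\Phi(0))$$
*is a polynomial of degree at most $k$ in $(g_0,\dots,g_k)$, and $(\mathbb EY(z)^2)^{1/2}=O_k(\alpha\|z\|)$.*

Appendix B deduces Theorem 1 from these two lemmas.

## 6 Lower bound

We now prove Theorem 2. The proof of Theorem 3 reuses Lemmas 6–8 and is in Appendix D. We obtain error $e^{-\varepsilon}/2-4\eta$, which suffices after rescaling $\eta$.

**Reduction to a fresh record.** Let $s=\min\{n,\lceil N/\eta\rceil\}$, so that $N\le s\le2N/\eta$. Draw $s$ records. Form $D$ by repeating each of them $\lfloor n/s\rfloor$ or $\lceil n/s\rceil$ times, for a total of $n$. Let $o=\mathcal A(D)$ and $\delta'=15\delta/\varepsilon$.

**Lemma 6** (Appendix C). *The map from the $s$ records to $o$ is $(\varepsilon+\eta,\delta')$-DP. Suppose that the records are i.i.d. given some shared parameters, that $\delta'\le\eta$, and that $f_o$ errs on a fresh record with probability at least $1/2-\eta$. Then $\mathbb E\operatorname{err}(f_o,D)\ge e^{-\varepsilon}/2-3\eta$.*

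**Privacy makes the likelihood smooth.** The only other consequence of privacy we need is a form of the fingerprinting, or score attack, inequality (Bun et al., 2014; Cai et al., 2023).

**Lemma 7** (Appendix C). *Let $o$ be the output of a $(2,\delta')$-DP algorithm on $s$ independent samples from $\mathcal N(\vartheta,I_r)$, where $\delta'\sqrt r\le1$. Then $o$ has densities $p_\vartheta$ with respect to a common measure $\nu$, smooth in $\vartheta$, and $\int\|\nabla_\vartheta p_\vartheta\|\,d\nu\le5s$.*

Generate the fresh record one block at a time, and put
$$X_j=\theta+(\zeta_1,\dots,\zeta_j,0,\dots,0).$$
Let $p_j(x,o,h)$ be the density of $(X_j,o,h_j)$ with respect to the product of Lebesgue measure, $\nu$, and the standard Gaussian measure. All norms $\|\cdot\|_1,\|\cdot\|_2$ and inner products of functions refer to this product measure. Vector and matrix values are measured in the Euclidean and Frobenius norms, and derivatives are weak derivatives.

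Call a density $p$ **$(M,K,\rho)$-smooth** if there is $q\ge0$ with
$$\|q\|_1\le1,\qquad\|p-q\|_1\le\rho,\qquad\|\nabla_xq\|_1\le M,\qquad\|\nabla_hq\|_1\le K.$$
Informally, $M$ measures how well the shift is known and $K$ measures how well the hidden state is known.

We use the rotation argument of Maurey and Pisier (see Pisier, 1986). If $h$ is standard Gaussian and $h^t=h\cos t+g\sin t$, then $dh^t/dt$ is standard Gaussian and independent of $h^t$. Hence
$$\iint\mathbb E\,|q(x,o,h^t)-q(x,o,h)|\,dx\,d\nu\le t\,\|\nabla_hq\|_1. \tag{2}$$

**Passing to a square root.** Fourier analysis is sharp in $L^2$, so we approximate the density by the square of a function with only low frequencies.

**Lemma 8.** *Let $m\ge8$ and $\Lambda\ge1$. Suppose $q\ge0$ depends on $h$ only through $h/\|h\|$, and that $\|q\|_1\le1$, $\|\nabla_xq\|_1\le M$ and $\|\nabla_hq\|_1\le K\le\sqrt m/\Lambda$. Then there is a real function $\psi$, whose Fourier transform in $x$ is supported on $\|\xi\|\le\Lambda M$, such that*
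$$\|\psi\|_2\le1,\qquad\|\psi^2-q\|_1\le4/\sqrt\Lambda,$$
$$\|\nabla_h\psi\|_2\le2\Lambda K,\qquad\|\nabla_h^2\psi\|_2\le\|\Delta_h\psi\|_2\le4\Lambda^2K^2.$$

*Proof.* Let $f=\sqrt q$, and recall that $(\sqrt a-\sqrt b)^2\le|a-b|$. By Plancherel's theorem,
$$2\int(1-e^{-t^2\|\xi\|^2/2})|\hat f|^2=\mathbb E\|f(\cdot+tg)-f\|_2^2\le\mathbb E\|q(\cdot+tg)-q\|_1\le tM.$$
Taking $t=2/(\Lambda M)$ shows that the part of $f$ at frequencies above $\Lambda M$ has squared norm at most $2/\Lambda$.

Let $f_i$ be the part of $f$ of Hermite degree $i$ in $h$. In the same way, (2) gives
$$2\sum_i(1-\cos^it)\|f_i\|_2^2\le tK.$$
Take $t=\min\{\pi/2,\,2/(\Lambda K)\}$ and use $\cos t\le e^{-t^2/2}$ on $[0,\pi/2]$. It follows that the degrees above $J:=\Lambda^2K^2$ have total squared norm at most $2/\Lambda$.

Remove both parts from $f$, average the result over the length of $h$, and call it $\psi$. The averaging is an orthogonal projection that fixes $f$. Therefore $\|\psi\|_2\le1$ and $\|\psi-f\|_2\le2/\sqrt\Lambda$. Cauchy–Schwarz gives the bound on $\|\psi^2-q\|_1$.

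As a function of $h/\|h\|$, $\psi$ is a sum of spherical harmonics of degrees $i\le J\le m$. Their Laplace–Beltrami eigenvalues are $i(i+m-2)\le2mJ$. Since $\mathbb E\|h\|^{-2}=1/(m-2)$ and $\mathbb E\|h\|^{-4}=1/((m-2)(m-4))$, we obtain $\|\nabla_h\psi\|_2^2\le4J$ and $\|\Delta_h\psi\|_2\le4J$. The second derivatives of $\psi$ are square integrable, and $h\cdot\nabla_h\psi=0$. The Gaussian Bochner identity therefore gives
$$\|\nabla_h^2\psi\|_2^2+\|\nabla_h\psi\|_2^2=\|(\Delta_h-h\cdot\nabla_h)\psi\|_2^2=\|\Delta_h\psi\|_2^2.\qquad\blacksquare$$

**One step of the chain.** The next lemma is the core of the proof. Each block multiplies $K$ by roughly $M/\sqrt m$.

**Lemma 9.** *Let $m\ge8$, $\Lambda\ge1$, $K\le M$ and $1\le M\le\sqrt m/(3\Lambda)$. If $p_{j-1}$ is $(M,K,\rho)$-smooth, then $p_j$ is*
$$\left(2\Lambda M,\ \ \frac{100\Lambda^2MK}{\sqrt m},\ \ \rho+\frac4{\sqrt\Lambda}+\frac1m\right)\text{-smooth}.$$

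*Proof.* We have $p_j=\mathsf S\mathsf T\mathsf Pp_{j-1}$ for three Markov operators.

- $\mathsf P$ redraws the length of $h$, so $\mathsf Pq(h)=\mathbb E_r\,q(rh/\|h\|)$.
- $\mathsf T$ adds $z$ to block $j$ of $x$ and applies the Gaussian transition with matrix $A=A(z)$. Identifying $z$ with its embedding in block $j$,
$$\mathsf Tq(x,o,h')=\mathbb E_{z,g}\,q\big(x-z,\ o,\ A^\top h'+(I-A^\top A)^{1/2}g\big).$$
- $\mathsf S$ adds standard Gaussian noise to block $j$ of $x$ and replaces $h$ by $(h+g)/\sqrt2$. It is self-adjoint.

All three contract $L^1$ and commute with $\nabla_x$.

*Step 1: regularization.* Let $q$ witness the smoothness of $p_{j-1}$, and put
$$\mathsf P'q(h)=\mathbb E_r\big[\mathbf 1\{r\le2\sqrt m\}\,q(rh/\|h\|)\big].$$
Since $h_{j-1}$ is standard Gaussian, $\|\mathsf Pp_{j-1}-\mathsf P'p_{j-1}\|_1\le1/m$. By the chain rule and the independence of length and direction,
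$$\|\nabla_h\mathsf P'q\|_1\le2\sqrt m\ \mathbb E\|h\|^{-1}\,K\le3K.$$
Apply Lemma 8 to $\mathsf P'q$ with parameters $(M,3K)$ to obtain $\psi$, and let $q'=\mathsf S\mathsf T\psi^2$. Then $q'\ge0$, $\|q'\|_1\le1$, and
$$\|q'-p_j\|_1\le\rho+4/\sqrt\Lambda+1/m,\qquad\|\nabla_xq'\|_1\le2\|\nabla_x\psi\|_2\le2\Lambda M.$$
It remains to bound $\|\nabla_hq'\|_1$.

*Step 2: duality.* Since $\nabla_h\mathsf S=2^{-1/2}\mathsf S\nabla_h$, it suffices to bound $\langle V,\nabla_h\mathsf T\psi^2\rangle$ for $V=\mathsf SV_0$, where $V_0$ takes values in the unit ball of $\mathbb R^m$. Let $\partial=(\partial_1,\dots,\partial_m)$ denote differentiation in block $j$ of $x$. Both $\partial V$ and $\nabla_hV$ have the form $\mathbb E[V_0\,g^\top]$. By Bessel's inequality, pointwise,
$$\|V\|\le1,\qquad\|\partial V\|_F\le1,\qquad\|\nabla_hV\|_F\le1. \tag{3}$$

For $\|z\|\le\sqrt m$, let $\mathbb E^z$ denote expectation over jointly Gaussian $(h,h')$ with standard marginals and $\mathbb E[h'h^\top]=A(z)$. Define
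$$\varphi_a(z)=\iint\mathbb E^z\big[V(x+z,o,h')\cdot O_a\nabla_h(\psi^2)(x,o,h)\big]\,dx\,d\nu .$$
Differentiating the formula for $\mathsf T$, and then applying the divergence theorem on the ball of radius $\sqrt m$, gives
$$\langle V,\nabla_h\mathsf T\psi^2\rangle=\frac{\mathbb E_{z\sim\text{sphere}}[z\cdot\varphi(z)]}{2\sqrt m}=\frac{\mathbb E_{z\sim\text{ball}}[\operatorname{div}\varphi(z)]}{2\sqrt m}. \tag{4}$$
Fix $z$ in the ball. The variable $z$ enters $\varphi$ through the shift $x+z$ and through the covariance $A(z)$. Write $\operatorname{div}\varphi(z)=I_1+I_2$ accordingly.

*Step 3: the shift term.* Let $U(x,o,h)=\mathbb E^z[V(x+z,o,h')\mid h]$. By (3), $\|U\|\le1$ and $\|\partial U\|_F\le1$. We have
$$I_1=2\Big\langle\psi\sum_aO_a^\top\partial_aU,\ \nabla_h\psi\Big\rangle,\qquad \psi\sum_aO_a^\top\partial_aU=\sum_aO_a^\top\partial_a(\psi U)-O(\partial\psi)^\top U.$$
The operator $\sum_aO_a^\top\partial_a$ has Fourier symbol $iO(\xi)^\top$, where $\xi$ is the frequency in block $j$. By Lemma 2(a), this symbol has norm at most $\|\xi\|$. So by Plancherel, the first term on the right has $L^2$ norm at most $\|\partial(\psi U)\|_2\le\Lambda M+1$. By Lemma 2(a) again, the second has norm at most $\|\partial\psi\|_2\le\Lambda M$. Since $\|\nabla_h\psi\|_2\le6\Lambda K$,
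$$|I_1|\le2(2\Lambda M+1)\cdot6\Lambda K\le36\Lambda^2MK.$$

*Step 4: the covariance term.* We use the Gaussian identity of Price (1958): if $\mathbb E[h'h^\top]=A$, then
$$\frac{\partial}{\partial A_{il}}\mathbb E[u(h')v(h)]=\mathbb E\Big[\frac{\partial u}{\partial h'_i}\,\frac{\partial v}{\partial h_l}\Big].$$
For smooth bounded $u$ with bounded derivatives, it extends by approximation to every $v$ that is integrable together with its gradient. It gives
$$I_2=\frac1{2\sqrt m}\iint\mathbb E^z\Big\langle\nabla_hV(x+z,o,h'),\ \sum_aO_a\nabla_h^2(\psi^2)(x,o,h)\,O_a^\top\Big\rangle_F\,dx\,d\nu.$$
By (3) and Lemma 2(b),
$$|I_2|\le\tfrac12\big(\|\nabla_h^2(\psi^2)\|_1+\|\Delta_h(\psi^2)\|_1\big).$$
By the product rule and Lemma 8, each of these two norms is at most $2\|\nabla_h\psi\|_2^2+2\|\Delta_h\psi\|_2\le144\Lambda^2K^2$.

Since $K\le M$, we conclude that $|\operatorname{div}\varphi|\le180\Lambda^2MK$. Substituting into (4) completes the proof. $\blacksquare$

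**Proof of Theorem 2.** Use the construction of Section 4 with
$$\Lambda=(8k/\eta)^2,\qquad m=\big\lceil(C's)^{2k/(k-1)}\big\rceil,\qquad\tau=\sqrt{km}/s,$$
where $C'$ is large in terms of $k$ and $\eta$. For $c$ small enough, the hypotheses give $km\le d$ and $\delta'\sqrt{(k+1)m}\le\eta$.

*The start of the chain.* A record depends on $(\theta,\omega)$ only through $(\theta+(g_1,\dots,g_k),\ \omega+g)$. So Lemma 7 applies with $\vartheta=(\theta,\omega)$. The density of $(\theta,o,\omega)$ is $\pi(x)p_{(x,h)}(o)$, where $\pi$ is the density of $\theta$ and $\int\|\nabla\pi\|\le\sqrt{km}/\tau=s$. Its gradients in $x$ and $h$ therefore have $L^1$ norm at most $6s$. Passing from $\omega$ to $h_0$ does not increase these norms, so $p_0$ is $(6s,6s,0)$-smooth.

*Contraction.* Let $M_j=6s(2\Lambda)^j$, $K_0=6s$ and $K_j=100\Lambda^2M_{j-1}K_{j-1}/\sqrt m$. Since $\sqrt m\ge C's$, for large $C'$ we have $100\Lambda^2M_j\le\sqrt m$ for all $j<k$. Hence Lemma 9 applies at every step. It shows that $p_{k-1}$ is $(M_{k-1},K_{k-1},\eta)$-smooth, with
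$$K_{k-1}=O_{k,\eta}\!\left(\frac{s^k}{m^{(k-1)/2}}\right)=O_{k,\eta}\big((C')^{-k}\big)\le\eta/2.$$

*The label is hidden.* Apply (2) with a half turn, which sends $h$ to $-h$. The laws of $(X_{k-1},o,h_{k-1})$ and $(X_{k-1},o,-h_{k-1})$ are then within total variation distance $\eta+2K_{k-1}\le2\eta$. The fresh input is computed from $(X_{k-1},\,y\,h_{k-1})$ and independent noise. So $f_o$ errs on it with probability at least $1/2-\eta$. By Lemma 6,
$$\mathbb E\operatorname{err}(f_o,D)\ge e^{-\varepsilon}/2-3\eta.$$

*The dataset is separable.* With probability $1-O_k(s/m)$, Lemma 3 holds for all $s$ records and $\|\theta\|\le2\tau\sqrt{km}$. On this event, $\operatorname{diam}(D)\le1$ and $\|x_i\|\le(\tau+1)/2\le CN^{1/(k-1)}$.

We have $x_i-\mu_D=u_i-\bar u$, where $\bar u$ is an average of the $s$ vectors $u_i$ with weights at most $2/s$. Given $\omega$, these vectors are independent with mean zero. Also $\mathbb E\|u_i\|^2=1/8$, so $\mathbb E\|\bar u\|^2\le1/(4s)$. Since $s\ge C$, we have $\|\bar u\|\le\gamma_k/k$ with probability at least $1-\eta/2$. As $\Phi$ is $k$-Lipschitz on the unit ball, $D$ then has centered margin $\gamma_k$.

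All these properties hold together with probability at least $1-\eta$. Some dataset that has them therefore has expected error at least $e^{-\varepsilon}/2-4\eta$. $\blacksquare$

## 7 Discussion

At constant accuracy, the $\sqrt d/\varepsilon$ samples that Sun et al. spend on centering are unnecessary for linear models and necessary for general Lipschitz features. Polynomial features interpolate between the two, with exponent exactly $\frac12-\frac1{2k}$.

Our results concern this threshold. We do not claim that the accuracy exponent $1/3$ in Theorem 1, the powers of $\log(1/\delta)$, or the dependence on $k$ are optimal. Algorithm 1 also assumes a public bound on the diameter, which Sun et al. do not need. Finally, the lower bounds are for worst-case feature maps. It remains open which property of an individual map determines its cost of centering.

## A Missing proofs in Section 4

### A.1 Proof of Lemma 2

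Let $H_1,\dots,H_m$ have independent $\mathcal N(0,1/m)$ entries. We show that each property holds for the $H_a$ up to an absolute constant, with probability at least $0.9$. Then $O_a=\beta H_a$ works for a small absolute $\beta$.

For (a), $\sum_az_a\,u^\top H_av\sim\mathcal N(0,1/m)$ for unit vectors $z,u,v$. A union bound over constant-precision nets of the three spheres, which have $e^{O(m)}$ points, bounds the supremum by $O(1)$.

For (c), $\frac1m\sum_aH_a^\top H_a$ is the sample covariance of $m^2$ standard Gaussian vectors in $\mathbb R^m$. It is therefore within $O(1/\sqrt m)$ of $I$ in operator norm.

Property (b) is a quantum expander estimate (Hastings, 2007; Pisier, 2014), and we recall the moment argument. The mean of $\sum_aH_aQH_a^\top$ is $(\operatorname{tr}Q)I$, which has Frobenius norm $\sqrt m\,|\operatorname{tr}Q|$. So it suffices to show $\mathbb E\|Z\|_{\rm op}=O(\sqrt m)$ for
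$$Z=\sum_a(H_a\otimes H_a-\mathbb E\,H_a\otimes H_a).$$
Let $H_a'$ be independent copies. Symmetrizing, and rotating $(H_a,H_a')$ to $(H_a\pm H_a')/\sqrt2$, gives $\mathbb E\|Z\|_{\rm op}\le2\,\mathbb E\|S\|_{\rm op}$, where $S=\sum_aH_a\otimes H_a'$. Now
$$\mathbb E\operatorname{tr}(SS^\top)^t=\sum_{a_1,\dots,a_{2t}}\big(\mathbb E\operatorname{tr}H_{a_1}H_{a_2}^\top\cdots H_{a_{2t}}^\top\big)^2.$$
By Wick's formula, each inner expectation lies between $0$ and $b:=\mathbb E\operatorname{tr}(H_1H_1^\top)^t$. They sum to $m^tb$, because $\sum_aH_a$ has the law of $\sqrt mH_1$. Thus $\mathbb E\|S\|_{\rm op}^{2t}\le m^tb^2$. For $t=\lceil\log m\rceil$ we have $b\le m\,\mathbb E\|H_1\|_{\rm op}^{2t}\le e^{O(t)}$, which proves the claim. $\blacksquare$

### A.2 Proof of Lemma 3

Write $a\approx b$ if $\Pr(|a-b|>t)=O_{k,t}(1/m)$ for every fixed $t>0$. By Chebyshev's inequality, the squared norms of $\omega$, $h_j$ and $\bar h_j$, divided by $m$, are all $\approx1$, and $\|\zeta_j\|^2/m\approx2$. Hence $\|u\|^2\approx1/8$.

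Let $v_0=w$ and $v_j=O(\zeta_j)v_{j-1}/\sqrt m$, and put $b_j=v_j\cdot h_j/\sqrt m$. By Lemma 2(a), $\|v_j\|\le2^j$ outside an event of probability $O_k(1/m)$. Clearly $b_0\approx1/\sqrt2$.

For $j\ge1$, the noise from $g_j'$ and $g_j''$ contributes to $b_j$ a centered term with conditional variance at most $\|v_j\|^2/m$. Therefore
$$b_j\approx\frac{\zeta_j^\top Qz_j}{\sqrt8\,m},\qquad\text{where } Q_{aa'}=\frac{O_av_{j-1}\cdot O_{a'}\bar h_{j-1}}{\sqrt m}.$$
The matrix $Q$ is independent of $(z_j,g_j)$, and $\|Q\|_{\rm op}\le\|v_{j-1}\|\,\|\bar h_{j-1}\|/\sqrt m$ by Lemma 2(a). Given $Q$, the quantity $\zeta_j^\top Qz_j/m$ has mean $\operatorname{tr}Q/m$ and variance at most $3\|Q\|_F^2/m^2\le3\|Q\|_{\rm op}^2/m$. By Lemma 2(c),
$$\frac{\operatorname{tr}Q}m\approx\beta^2\,\frac{v_{j-1}\cdot\bar h_{j-1}}{\sqrt m}\approx\beta^2b_{j-1}.$$
So $b_j\approx(\beta^2/\sqrt8)\,b_{j-1}$. Finally,
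$$y\,w\cdot\Phi(u)=(4\sqrt k)^{-k}\Big(b_{k-1}+\frac{y\,v_{k-1}\cdot g_k}{\sqrt m}\Big)\approx\frac{(4\sqrt k)^{-k}}{\sqrt2}\Big(\frac{\beta^2}{\sqrt8}\Big)^{k-1}.$$
Define $3\gamma_k$ to be the last expression. $\blacksquare$

## B Missing proofs in Section 5

### B.1 Proof of Lemma 4

The weight of each unchanged record moves by at most $4/n$, and that of the replaced record by at most 1. Hence $\|a-a'\|_1\le5$.

A point with positive weight in either dataset is within distance 1 of more than $3n/4-1$ of the $n-1$ common points. Any two such points therefore share a neighbor and are within distance 2 of each other. They are also within distance 2 of $\mu$ and $\mu'$. Since $\sum_ia_i(x_i-\mu)=0$,
$$W'\|\mu'-\mu\|=\Big\|\sum_i\big[a_i'(x_i'-\mu)-a_i(x_i-\mu)\big]\Big\|\le8+4 .$$
This gives $\|\mu-\mu'\|\le24/n$.

On the ball of radius 2, $\Phi$ has norm and Lipschitz constant $O_k(1)$. Consider the gradient of the objective in step 2 at any $\|v\|\le1$. Changing the weights and the replaced record moves it by $O_k(1/n)$. Changing $\mu$ to $\mu'$ moves it by $O_k(1/(\alpha n))$. Both objectives are $\alpha$-strongly convex, so their minimizers differ by $O_k(1/(\alpha^2n))$. $\blacksquare$

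### B.2 Proof of Lemma 5

Let $r=1+\sigma\sqrt d$. By the definition of $\alpha$, we have $\sigma r^{k-1}=O_k(\alpha^3)$. Expand by multilinearity:
$$\Gamma:=\Psi(z+\sigma g_1,\dots,z+\sigma g_k)-\Psi(\sigma g_1,\dots,\sigma g_k)=\Phi(z)-\Phi(0)+\sum_e\Gamma_e.$$
There are $O_k(1)$ terms $\Gamma_e$. Each is some $T_t$ with at least one argument equal to $z$ and between 1 and $k-1$ distinct arguments $\sigma g_j$. Thus
$$Y(z)=\sigma\alpha^{-2}\,g_0\cdot\Gamma+\sum_ew\cdot\Gamma_e,$$
which has degree at most $k$.

The first term has $L^2$ norm $\sigma\alpha^{-2}(\mathbb E\|\Gamma\|^2)^{1/2}=O_k(\sigma\alpha^{-2}r^{k-1}\|z\|)$. For $w\cdot\Gamma_e$, condition on all but one of its Gaussian arguments. What remains is a scalar linear form in that argument, so the $L^2$ norm is $O_k(\sigma r^{k-2}\|z\|)$. Both bounds are $O_k(\alpha\|z\|)$. $\blacksquare$

### B.3 Proof of Theorem 1

*Privacy.* Fix neighbors $D,D'$. If $\min(W,W')<n/2$, then both are at most $5n/8$. Each run then returns zero except with probability $e^{-N/160}\le\delta$, which suffices.

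Otherwise, step 1 is $(\varepsilon/4)$-private. By Lemma 4, step 3 is a Gaussian mechanism on the vector $(\alpha^2w,\mu,\dots,\mu)$, which moves by $O_k(1/n)$. For large $C_1$, the laws $P,P'$ of the values released in steps 1–3 are therefore $(\varepsilon/2,\delta/2)$-indistinguishable.

Given those values, the statistic in step 4 differs between $D$ and $D'$ by
$$|F(\mu')-F(\mu)|\le|Y(\mu'-\mu)|+O_k(1/n).$$
Gaussian hypercontractivity states that $\|Y\|_{L^t}\le(t-1)^{k/2}\|Y\|_{L^2}$ for $t\ge2$ and polynomials of degree at most $k$. Together with Lemma 5, it bounds this difference by $O_k(\ell^{k/2}/n)$ outside a set of $P$-probability $\delta/2$. Off that set, step 4 is $(\varepsilon/2)$-private for large $C_2$. Let $Q,Q'$ be the conditional probabilities of an output event under $D,D'$. Then
$$\int Q\,dP\le\int\min\{1,e^{\varepsilon/2}Q'\}\,dP+\frac\delta2\le e^\varepsilon\int Q'\,dP'+\delta.$$

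*Utility.* If $\operatorname{diam}(D)\le1$, then every $a_i=1$ and $\mu=\mu_D$. The test fails with probability at most $e^{-N/80}=O(\alpha)$, and the gap is then at most 1. Smoothing and regularization give
$$L\big(w\cdot\Phi(\cdot-\mu),D\big)\le L_1^*(D)+3\alpha/2.$$
For each $i$,
$$F(x_i)+\hat b-w\cdot\Phi(x_i-\mu)=Y(x_i-\mu)+\sigma\alpha^{-2}g_0\cdot\Phi(0)+\operatorname{Lap}(C_2\ell^{k/2}/N).$$
Each term on the right has expected absolute value $O_k(\alpha)$. Since $\phi$ is 1-Lipschitz, the theorem follows. $\blacksquare$

## C Missing proofs in Section 6

### C.1 Proof of Lemma 6

Each record is repeated at most $t=\lceil\eta/\varepsilon\rceil$ times, and $t\varepsilon\le\varepsilon+\eta\le2$. Group privacy gives parameters $(t\varepsilon,\,te^{t\varepsilon}\delta)$, and $te^{t\varepsilon}\delta\le15\delta/\varepsilon$.

Replace record $i$ by an independent copy. The original record $i$ is fresh for the resulting output. Hence
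$$\tfrac12-\eta\le e^{\varepsilon+\eta}\Pr(f_o\text{ errs on record }i)+\delta'.$$
Rearrange, use $e^{-\eta}\ge1-\eta$, and average over the records. $\blacksquare$

### C.2 Proof of Lemma 7

Let the samples be $\xi_i=\vartheta+g_i$, and let $\nu$ be the law of $o$ when $\vartheta=0$. Then
$$p_\vartheta(o)=\mathbb E_0\Big[\exp\Big(\vartheta\cdot\sum_i\xi_i-\frac{s\|\vartheta\|^2}2\Big)\ \Big|\ o\Big],$$
which is smooth in $\vartheta$ for almost every $o$. Differentiating gives
$$\int\|\nabla p_\vartheta\|\,d\nu=\sup_{\|V(\cdot)\|\le1}\ \sum_i\mathbb E_\vartheta[V(o)\cdot g_i].$$
Fix $V$ and $i$, and let $o'$ be the output when $\xi_i$ is resampled. Put $Z=V(o)\cdot g_i$ and $Z'=V(o')\cdot g_i$. Given $o'$, the variable $Z'$ is a centered Gaussian of variance at most 1. Privacy gives $\Pr(Z>t)\le e^2\Pr(Z'>t)+\delta'$. Integrating over $0\le t\le\sqrt r$ and using $Z\le\|g_i\|$,
$$\mathbb EZ\le\frac{e^2}{\sqrt{2\pi}}+\delta'\sqrt r+\mathbb E(\|g_i\|-\sqrt r)_+\le3+1+1.$$
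The last bound holds because $\mathbb E\|g_i\|\le\sqrt r$ and $\operatorname{Var}\|g_i\|\le1$. $\blacksquare$

## D Proof of Theorem 3

**(i)** Run step 1 of Algorithm 1 and release $\hat\mu=\mu+\sigma g$ with $\sigma=O(\sqrt\ell/N)$. By the bounds on $W$ and $\mu$ in Lemma 4, which do not involve $\Phi$, this is $(\varepsilon/2,\delta/2)$-DP as in Appendix B.3. Spend the remaining budget on Lemma 1 with the features $\Phi(\operatorname{Clip}(x_i-\hat\mu))$.

When $\operatorname{diam}(D)\le1$, these features are within $\|\hat\mu-\mu_D\|$ of $\Phi(x_i-\mu_D)$. So the benchmark changes by at most $GB\sigma\sqrt d$ in expectation. A failed test contributes at most $GBe^{-N/80}$.

**(ii)** Take $s$ as in Section 6. Let $m=\lceil(C's)^2\rceil$, $\tau=\sqrt m/s$ and $\Lambda=(8/\eta)^2$, with $C'$ large in terms of $\eta$. For small $c$ we have $m\le d$ and $\delta'\sqrt m\le\eta$.

*Construction.* Let $H_2$ be the binary entropy function. Since $H_2(1/25)<1/4$, the Gilbert–Varshamov bound gives a binary linear code $\mathcal C_+$ of length $m$, with at most $2^{m/4}$ words and dual distance greater than $m/25$. Since $H_2(1/5)<3/4$, the Hamming balls of radius $m/5$ around its words do not cover the cube. So some coset $\mathcal C_-$ is at Hamming distance greater than $m/5$ from $\mathcal C_+$.

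View both sets in $\{\pm1\}^m$. The uniform distribution on each is $2J$-wise independent, where $J=\lfloor m/50\rfloor$. Draw $\theta\sim\mathcal N(0,\tau^2I_m)$. To generate a record, draw a uniform label $y$ and a uniform $v\in\mathcal C_y$, and set
$$\zeta=10v+g,\qquad x=\frac{\theta+\zeta}{24\sqrt m}.$$
Let $S_\pm=10\,\mathcal C_\pm/(24\sqrt m)$. These two sets are more than $8/24$ apart. Define
$$\Phi(z)=\tfrac12\big(\operatorname{dist}(z,S_-)-\operatorname{dist}(z,S_+)\big).$$
This function is 1-Lipschitz and vanishes at the origin.

*Margin.* With probability $1-O(s/m+1/s)\ge1-\eta$, three things hold: every record has $\|g\|\le2\sqrt m$, the mean of $\zeta$ over $D$ has norm at most $\sqrt m$, and $\|\theta\|\le2\tau\sqrt m$. Then $\operatorname{diam}(D)\le1$ and $\|x_i\|\le C$. Each $x_i-\mu_D$ is within $3/24$ of $S_{y_i}$, and so at least $5/24$ from the other set. The centered margin is therefore at least $1/24$.

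*The label is hidden.* As in the proof of Theorem 2, Lemma 7 shows that the density $p$ of $(\theta,o)$ satisfies $\|\nabla_xp\|_1\le6s$. Lemma 8, with no variable $h$, gives $\psi$ with $\|\psi^2-p\|_1\le\eta/2$ and frequencies at most $M=6\Lambda s$.

We combine a Taylor expansion with bounded independence, in the manner of Kane et al. (2010). Let
$$\psi_v=\psi(\cdot-10v),\qquad\tilde\psi_v=\sum_{i<J}\frac{(-10\,v\cdot\nabla)^i\psi}{i!}.$$
For either label, Plancherel's theorem, $2J$-wise independence and Khintchine's inequality give
$$\mathbb E\|\psi_v-\tilde\psi_v\|_2^2\le\sup_{\|\xi\|\le M}\frac{\mathbb E(10\,v\cdot\xi)^{2J}}{(J!)^2}\le\frac{(200M^2)^J}{J!}\le2^{-J},$$
where the last step holds for large $C'$. Hence $\mathbb E\|\psi_v^2-\tilde\psi_v^2\|_1\le3\cdot2^{-J/2}\le\eta/2$.

The function $\tilde\psi_v^2$ is a polynomial of degree less than $2J$ in $v$, so its average is the same over $\mathcal C_+$ and $\mathcal C_-$. The laws of $(\theta+10v,o)$ under the two labels are therefore within total variation distance $\eta$. Adding the noise $g$ cannot increase this distance. Lemma 6 now gives expected error at least $e^{-\varepsilon}/2-3\eta$. Restricting to the margin event loses at most a further $\eta$. $\blacksquare$
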